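\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\cc}{\mathfrak c}
\newcommand{\Fmap}{\mathcal F}
\newcommand{\Rmap}{\mathcal R}
\newcommand{\Smap}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\IE}{\mathcal{IE}}
\newcommand{\SVI}{{\tt SVI}}
\newcommand{\VOP}{{\tt VOP}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
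\newcommand{\spn}{\operatorname{span}}
\newcommand{\ball}[2]{{\rm B}\left[#1;#2\right]}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\exc}[2]{{\rm exc}\left(#1;#2\right)}

\begin{document}

\title{On global implicit functions for set-valued inclusions without paracompactness:
weak compactness, Markushevich bases and two counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The global implicit function theorem for concave, metrically increasing set-valued
inclusions assumes a paracompact parameter space. It is shown here that collectionwise
normality suffices, provided that the solution sets are weakly compact and the unknown
ranges in a Banach space with a strong Markushevich basis, such as a reflexive space or
any $L_1(\mu)$. For such spaces, the proof extends Michael's selection theorem on
collectionwise normal domains from compact to weakly compact convex values. None of the
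three hypotheses can be omitted. In particular, two problems with no continuous solution
are constructed in ZFC, both over countably paracompact, collectionwise normal parameter
spaces. In the first the solution sets are weakly compact subsets of $\ell_\infty(\cc)$.
In the second they are bounded subsets of a weakly Lindel\"of determined space with an
unconditional basis. Hence the selection property conjectured by Choban, Gutev and Nedev,
which the positive result yields for all weakly compactly generated spaces, does not
extend to weakly Lindel\"of determined ones. An application to ideal efficiency in
parametric vector optimization is included.
\end{abstract}

\noindent{\bf Keywords:} Set-valued inclusion, implicit function, continuous selection,
collectionwise normal space, weak compactness, Markushevich basis, ideal efficient solution.

\section{Introduction}

Let $P$ be a topological space of parameters, $\X$ a Banach space, and $C$ a closed convex
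cone in a normed space $\Y$. With two set-valued mappings
$\Fmap:P\times\X\rightrightarrows\Y$ and $\Rmap:P\rightrightarrows\X$ one associates the
problems
$$
  \hbox{find } x\in\Rmap(p):\qquad \Fmap(p,x)\subseteq C, \leqno(\SVI_p)
$$
and their solution mapping
$$
  \Smap(p)=\{x\in\Rmap(p):\ \Fmap(p,x)\subseteq C\}.
$$
Inclusions of this type express the robust feasibility of uncertain cone constraints, and
also ideal efficiency in vector optimization (see \cite{Uder19,Uder24}). A {\it global
implicit function} for $(\SVI_p)$ is a continuous $s:P\to\X$ such that $s(p)\in\Smap(p)$
for all $p\in P$.

Prompted by the nonlocal theorems of \cite{ArZhMo23} for equations with a topological
parameter, Uderzo \cite[Theorems 3.4 and 3.8]{Uder24} obtained global implicit functions
for semicontinuous data which are $C$-concave and metrically $C$-increasing in $x$. Those
theorems rest on Michael's selection theorem, so they require $P$ to be paracompact. The
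question studied here is how much of that requirement is needed.

The solution mappings in question are exactly the lower semicontinuous mappings with
nonempty closed convex values (Proposition \ref{pro:dict}). The closest earlier work
therefore lies in selection theory. Michael \cite[Theorem 3.2$'$]{Mich56} showed that
collectionwise normality of $P$ suffices when the values are norm compact. In infinite
dimensions, however, the compactness one can expect of a solution set is weak compactness.
Nedev \cite{Nede87} found that mappings from the non-paracompact space $\omega_1$ into a
reflexive space always have continuous selections, and this was extended to generalized
ordered domains in \cite{ChoNed97}. These results led to the Choban--Gutev--Nedev
conjecture, which asserts the same for every countably paracompact, collectionwise normal
domain and every Hilbert, or even reflexive, range (see \cite{Gute18}). Shishkov dealt with
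bounded values in Hilbert spaces over all collectionwise normal domains, and with reflexive
spaces under additional assumptions on the domain (see \cite{Shis01} and
\cite[Theorems 30 and 31]{RepSem14}).

Reflexivity enters these results in two ways: it makes bounded values weakly compact, and
it gives the range space a good geometry. The findings below separate the two roles.

\begin{itemize}
\item[(1)] If $\X$ has a strong Markushevich basis, then every lower semicontinuous mapping
with nonempty, convex, weakly compact values in $\X$, defined on a collectionwise normal
space, has a continuous selection (Theorem \ref{thm:sel}). Countable paracompactness is not
assumed, and the values need not lie in a common weakly compactly generated subspace. The
corresponding implicit function theorem is Theorem \ref{thm:ift}.

\item[(2)] Weak compactness of the values is not enough by itself. Statement (1) fails for
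$\X=\ell_\infty(\cc)$, even over a domain which is also countably paracompact
(Theorem \ref{thm:ce1}).

\item[(3)] Over countably paracompact, collectionwise normal domains, (1) implies that all
nonempty closed convex values are allowed when $\X$ is weakly compactly generated
(Corollary \ref{cor:wcg}). This contains the conjecture just recalled. The same statement
is false for weakly Lindel\"of determined spaces, even those with an unconditional basis
(Theorem \ref{thm:ce2}).
\end{itemize}

Both counterexamples are obtained in ZFC. Their parameter spaces are built by adapting
Balogh's technique for constructing Dowker spaces \cite{Balo96,Balo01} to a tree studied by
Todor\v{c}evi\'c \cite{Todo81}. A full characterization of the Banach spaces for which
(1) or (3) holds is not obtained.

Section \ref{Sect:2} relates inclusions to selections and proves a covering criterion.
Section \ref{Sect:3} contains the positive results and Section \ref{Sect:4} the
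counterexamples. Section \ref{Sect:5} treats ideal efficiency.

The notation is as follows. For subsets $A,B$ of a normed space,
$\ball{A}{r}=\{x:\dist{x}{A}\le r\}$ and $\exc{A}{B}=\sup_{a\in A}\dist{a}{B}$. The symbols
$\cl$, $\inte$ and $\conv$ denote closure, interior and convex hull. In a normed space,
topological terms refer to the norm unless the word ``weak'' appears. For a set-valued
mapping $\Phi$, one writes $\Phi^{-1}(G)=\{p:\Phi(p)\cap G\ne\varnothing\}$, and $\Phi$ is
lower semicontinuous (l.s.c.) if $\Phi^{-1}(G)$ is open whenever $G$ is open. The
cardinality of the continuum, regarded as an ordinal, is denoted by $\cc$.

\section{Preliminaries}\label{Sect:2}

The following assumptions are in force in all sections:
\begin{itemize}
\item[$(\mathfrak A_0)$] $P$ is a Hausdorff space and $\X$ is a real Banach space;
\item[$(\mathfrak A_1)$] $\Fmap$ has nonempty closed values, and $\Rmap$ has nonempty closed
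convex values;
\item[$(\mathfrak A_2)$] $C$ is a closed convex cone different from $\{0\}$ and from $\Y$.
\end{itemize}

A mapping $\mathcal G$ with values in $\Y$ is {\it $C$-concave} on a convex set if
$\mathcal G(tx_1+(1-t)x_2)\subseteq t\mathcal G(x_1)+(1-t)\mathcal G(x_2)+C$ for all
$x_1,x_2$ in that set and all $t\in[0,1]$. It is {\it Hausdorff $C$-u.s.c.} if, for every
point $z_0$ and every $\epsilon>0$, one has
$\mathcal G(z)\subseteq\ball{\mathcal G(z_0)+C}{\epsilon}$ for all $z$ near $z_0$.

\begin{definition}[{\bf Regular problem}]\label{def:reg}
The family $(\SVI_p)$ is called {\it regular} if:
\begin{itemize}
\item[(i)] for every $p$, the mapping $\Fmap(p,\cdot)$ is l.s.c. and $C$-concave on
$\Rmap(p)$, and $\exc{\Fmap(p,x)}{C}<+\infty$ for some $x\in\Rmap(p)$;
\item[(ii)] there is $\alpha>1$ such that, whenever $x\in\Rmap(p)\setminus\Smap(p)$, for all
sufficiently small $r>0$ some $u\in\Rmap(p)\cap\ball{x}{r}$ satisfies
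$$
  \ball{\Fmap(p,u)}{\alpha r}\subseteq\ball{\Fmap(p,x)+C}{r};
$$
\item[(iii)] either $\Rmap\equiv\X$ and $\Fmap(\cdot,x)$ is Hausdorff $C$-u.s.c. for every
$x$, or $\Rmap$ is l.s.c. and $\Fmap$ is Hausdorff $C$-u.s.c. on $P\times\X$.
\end{itemize}
\end{definition}

Condition (ii) is the metric $C$-increase property of \cite{Uder19}, taken relative to
$\Rmap(p)$. With the first alternative in (iii), the definition reproduces hypotheses
(ii)--(vi) of \cite[Theorem 3.4]{Uder24}.

\begin{proposition}\label{pro:dict}
The solution mapping of a regular family is l.s.c. and has nonempty closed convex values.
Conversely, every l.s.c. $\Phi:P\rightrightarrows\X$ with such values is the solution
mapping of a regular family with $\Rmap\equiv\X$, $\Y=\R$ and $C=[0,+\infty)$.
\end{proposition}

\begin{proof}
The first part follows the argument of \cite{Uder24}. Put $\nu(p,x)=\exc{\Fmap(p,x)}{C}$.
By (i), the function $\nu(p,\cdot)$ is convex and l.s.c. on $\Rmap(p)$, so its zero set
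$\Smap(p)$ is closed and convex. By (i) and (ii), the solvability result
\cite[Proposition 3.1]{Uder24} applies on the complete metric space $\Rmap(p)$. It gives
$\Smap(p)\ne\varnothing$ and
$$
  \dist{x}{\Smap(p)}\le\frac{\nu(p,x)}{\alpha-1},\qquad\forall x\in\Rmap(p).
$$
Let $x_0\in\Smap(p_0)$ and $\epsilon>0$. Under either alternative in (iii), for every $p$
near $p_0$ there is $x\in\Rmap(p)\cap\ball{x_0}{\epsilon}$ with $\nu(p,x)\le\epsilon$. Hence
$\dist{x_0}{\Smap(p)}\le\epsilon\alpha/(\alpha-1)$, and $\Smap$ is l.s.c.

For the converse, set $\Fmap(p,x)=\{-\dist{x}{\Phi(p)}\}$. The distance is convex and
continuous in $x$ and upper semicontinuous in $p$, so (i) and (iii) hold. Suppose that
$\rho=\dist{x}{\Phi(p)}>0$, and choose $z\in\Phi(p)$ with $\|z-x\|\le2\rho$. For
$0<r\le\rho$, the point $u=x+r(z-x)/\|z-x\|$ satisfies $\dist{u}{\Phi(p)}\le\rho-r/2$, by
convexity. This is (ii) with $\alpha=3/2$.
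\end{proof}

A space is {\it collectionwise normal} if the members of each discrete family of closed sets
have pairwise disjoint open neighbourhoods. This property passes to closed subspaces. An
open cover will be called {\it normal} if it has a locally finite open refinement. Thus a
space is {\it (countably) paracompact} when each of its (countable) open covers is normal.
The following facts will be used.

\begin{itemize}
\item[$(\mathfrak P_1)$] A continuous function from a closed subset of a collectionwise
normal space into a Banach space extends continuously to the whole space \cite{Dowk52}.

\item[$(\mathfrak P_2)$] For a normal cover $(U_i)$ of a normal space there is a partition
of unity $(\varphi_i)$ whose closed supports form a locally finite cover, with
$\operatorname{supp}\varphi_i\subseteq U_i$. Every open cover of a metric space is normal
\cite{Enge89}.

\item[$(\mathfrak P_3)$] If $\Phi:P\rightrightarrows\X$ is l.s.c., so are $\cl\Phi$,
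$\conv\Phi$, and $p\mapsto\Phi(p)\cap(g(p)+G)$ for $G$ open and $g$ continuous. Moreover,
$\{p:\Phi(p)\subseteq H\}$ is closed whenever $H$ is closed \cite[Section 2]{Mich56}.
\end{itemize}

\begin{remark}\label{rem:iter}
An {\it $\epsilon$-selection} of $\Phi$ is a continuous $g$ with
$\dist{g(p)}{\Phi(p)}<\epsilon$ for all $p$. Consider the l.s.c. mappings
$P\rightrightarrows\X$ with nonempty closed convex values, or only those with nonempty weakly
compact convex values. If all mappings in the class have $\epsilon$-selections for every
$\epsilon>0$, then all of them have continuous selections. This is Michael's approximation
scheme. Given a $2^{-n}$-selection $g_n$ of $\Phi$, take a $2^{-n-1}$-selection $g_{n+1}$ of
$p\mapsto\cl(\Phi(p)\cap\inte\ball{g_n(p)}{2^{-n}})$. The sequence $(g_n)$ converges
uniformly to a selection of $\Phi$.
\end{remark}

A biorthogonal system $(e_\gamma,e^*_\gamma)_{\gamma\in\Gamma}$ in $\X\times\X^*$ is a
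{\it strong Markushevich basis} if
\begin{equation}\label{eq:strong}
  x\in\cl\spn\{e_\gamma:\ e^*_\gamma(x)\ne0\},\qquad\forall x\in\X.
\end{equation}
One may assume that $\|e^*_\gamma\|=1$. Since the $e_\gamma$ span a dense subspace, it then
follows that
\begin{equation}\label{eq:c0}
  \{\gamma:\ |e^*_\gamma(x)|\ge\delta\}\ \hbox{ is finite},\qquad\forall x\in\X,\
  \forall\delta>0.
\end{equation}
A Banach space is {\it weakly compactly generated} (WCG) if it is the closed span of a weakly
compact set. Separable spaces and reflexive spaces are WCG. Every space with a projectional
skeleton has a strong Markushevich basis (see \cite{Kale20} and \cite[Chapter 5]{HMVZ08}).
This covers all WCG spaces. It also covers $L_1(\mu)$ for an arbitrary measure $\mu$, spaces
of measures with the total variation norm, duals of Asplund spaces and $C[0,\omega_1]$,
which in general are not WCG.

The next two lemmas provide a test for the normality of a cover. Criteria of this type are
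known in the theory of covering properties (compare \cite{Smit80}). A proof of the required
form is included.

\begin{lemma}\label{lem:glue}
Let $P$ be collectionwise normal, let $\E$ be a Banach space, and let
$\Theta:P\rightrightarrows\E$ have convex values and open graph. Call a closed set
$A\subseteq P$ {\rm good} if the restriction of $\Theta$ to $A$ has a continuous selection.
Then:
\begin{itemize}
\item[(i)] every good set has a good closed neighbourhood;
\item[(ii)] the union of a locally finite family of good sets is good;
\item[(iii)] a closed set covered by countably many good sets is good.
\end{itemize}
\end{lemma}

\begin{proof}
By $(\mathfrak P_1)$, a selection on a good set $A$ extends to a continuous $g:P\to\E$. The
set $O_g=\{p:g(p)\in\Theta(p)\}$ is open and contains $A$. Normality gives (i).

(ii) Well order the family as $(A_\beta)_{\beta<\kappa}$. The sets
$B_\beta=\bigcup_{\eta<\beta}A_\eta$ are closed. Selections on $B_\beta$, each extending the
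previous ones, are defined by recursion on $\beta\le\kappa$. At a limit stage take the union
of the previous selections, which is continuous by local finiteness. To pass from $\beta$ to
$\beta+1$, let $g,h:P\to\E$ extend the selection on $B_\beta$ and a selection on $A_\beta$,
respectively. Choose a continuous $\varphi:P\to[0,1]$ equal to $1$ on $B_\beta$ and to $0$
outside $O_g$. Then $\varphi g+(1-\varphi)h$ is a selection on $B_{\beta+1}$ that agrees with
$g$ on $B_\beta$.

(iii) Let $A\subseteq\bigcup_nA_n$, and let $g_n:P\to\E$ extend a selection on $A_n$. Choose
continuous $\varphi_n:P\to[0,1]$ equal to $1$ on a neighbourhood of $A_n$ and to $0$ outside
$O_{g_n}$. Near each point of $A$, the series
$$
  \sum_n\Big(\varphi_n\prod_{k<n}(1-\varphi_k)\Big)g_n
$$
reduces to a finite convex combination. It defines a continuous selection on $A$.
\end{proof}

\begin{lemma}[{\bf Covering criterion}]\label{lem:crit}
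Let $\mathcal U$ be an open cover of a collectionwise normal space $P$, and let
$U_0\in\mathcal U\cup\{\varnothing\}$. Let $\mathcal A_1,\mathcal A_2,\dots$ be families of
closed sets, and suppose that:
\begin{itemize}
\item[(i)] their members together cover $P\setminus U_0$;
\item[(ii)] each of these members is covered by finitely many members of $\mathcal U$;
\item[(iii)] $\mathcal A_n$ is locally finite at every point that lies in no member of
$\mathcal A_1,\dots,\mathcal A_{n-1}$.
\end{itemize}
Then $\mathcal U$ is normal.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the family of finite unions of members of $\mathcal U$. Let
$\E=\ell_1(\mathcal V)$, with unit vectors $e_V$, and put
$$
  \Delta(p)=\conv\{e_V:\ p\in V\},\qquad
  \Theta(p)=\{\mu\in\E:\ \dist{\mu}{\Delta(p)}<1/2\}.
$$
Lemma \ref{lem:glue} applies to $\Theta$. Every closed subset of some $V\in\mathcal V$ is
good, since the constant $e_V$ is a selection on it.

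There are good sets $B_n$ whose interiors contain all members of
$\mathcal A_1,\dots,\mathcal A_n$. Indeed, start from $B_0=\varnothing$. By (ii) and (iii),
the sets $A\setminus\inte B_{n-1}$, with $A\in\mathcal A_n$, form together with $B_{n-1}$ a
locally finite family of good sets. Let $B_n$ be a good closed neighbourhood of their union.

It follows that $P\setminus U_0$ is good, so it has a good closed neighbourhood $B$. The set
$P\setminus\inte B\subseteq U_0$ is good as well. Hence $\Theta$ has a continuous selection
$g$ on $P$.

Cover $\E$ by the open balls of radius $1/2$ with finitely supported centres, and take a
locally finite open refinement $\mathcal W$. Let $W\in\mathcal W$ lie in the ball with centre
$\mu$. Every $p\in g^{-1}(W)$ satisfies $\dist{\mu}{\Delta(p)}<1$, and so belongs to some $V$
in the support of $\mu$. Thus $g^{-1}(W)$ is covered by finitely many members of
$\mathcal U$. Intersecting each $g^{-1}(W)$ with these members gives a locally finite open
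refinement of $\mathcal U$.
\end{proof}

\section{Implicit function theorems over collectionwise normal spaces}\label{Sect:3}

\subsection{Selections with weakly compact values}

The aim is to show that the sets $\{p:\dist{y}{\Phi(p)}<\epsilon\}$, $y\in\X$, form a normal
cover. A weakly compact value cannot in general be covered by finitely many small balls. It
can be covered by finitely many half-spaces, and the first step exploits this.

\begin{lemma}[{\bf Splitting by half-spaces}]\label{lem:split}
Let $P$ be collectionwise normal. Let $\Phi:P\rightrightarrows\X$ be l.s.c., with nonempty,
convex, relatively weakly compact values. Let $\delta>0$, and let $\Lambda$ be a subset of
the unit ball of $\X^*$ such that $\{\phi\in\Lambda:\phi(x)>\delta\}$ is finite for every
$x\in\X$. Put
$$
  G_0=\Big\{x:\ \sup_{\phi\in\Lambda}\phi(x)<3\delta\Big\},\qquad
  G_\phi=\{x:\ \phi(x)>\delta\},\quad\phi\in\Lambda.
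$$
Then $\Phi^{-1}(G_0)$ and the sets $\Phi^{-1}(G_\phi)$ form a normal cover of $P$.
\end{lemma}

\begin{proof}
The sets $G_0$ and $G_\phi$ are open and convex. Put $U_0=\Phi^{-1}(G_0)$. For finite
$F\subseteq\Lambda$, define the closed set
$$
  A_F=\Big\{p\in P\setminus U_0:\
  \Phi(p)\subseteq\bigcup_{\phi\in F}\{x:\phi(x)\ge2\delta\}\Big\}
  \subseteq\bigcup_{\phi\in F}\Phi^{-1}(G_\phi).
$$
If $p\notin U_0$, the weakly compact set $\cl\Phi(p)$ misses $G_0$. It is therefore covered
by finitely many of the weakly open sets $\{x:\phi(x)>2\delta\}$. So the sets $A_F$ cover
$P\setminus U_0$. By Lemma \ref{lem:crit}, it remains to prove that $(A_F)_{|F|=n}$ is
locally finite at any point $p$ which lies in no $A_E$ with $|E|<n$. This is clear if
$p\in U_0$, so let $p\notin U_0$.

For $k=0,\dots,n$, one finds a neighbourhood $V_k$ of $p$ and a finite collection
$\mathcal E_k$ of $k$-element subsets of $\Lambda$ such that
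\begin{equation}\label{eq:transv}
  A_F\cap V_k\ne\varnothing\quad\Longrightarrow\quad
  F\hbox{ contains a member of }\mathcal E_k.
\end{equation}
Take $V_0=P$ and $\mathcal E_0=\{\varnothing\}$. Let $k<n$ and $E\in\mathcal E_k$. Since
$p\notin A_E$, there are $x_E\in\Phi(p)$ and an open ball $O_E$ around $x_E$, of radius at
most $\delta$, on which $\phi<2\delta$ for every $\phi\in E$. Put
$$
  V_{k+1}=V_k\cap\bigcap_{E\in\mathcal E_k}\Phi^{-1}(O_E),\qquad
  \mathcal E_{k+1}=\{E\cup\{\phi\}:\ E\in\mathcal E_k,\ \phi\in\Lambda\setminus E,\
  \phi(x_E)>\delta\}.
$$
The collection $\mathcal E_{k+1}$ is finite. Let $q\in A_F\cap V_{k+1}$. Choose
$E\in\mathcal E_k$ contained in $F$, and $x\in\Phi(q)\cap O_E$. Some $\phi\in F$ satisfies
$\phi(x)\ge2\delta$, and then $\phi\notin E$ and $\phi(x_E)>\delta$. This proves
(\ref{eq:transv}) for $k+1$.

For $k=n$, property (\ref{eq:transv}) shows that $V_n$ meets only finitely many $A_F$ with
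$|F|=n$.
\end{proof}

\begin{theorem}[{\bf Weakly compact values}]\label{thm:sel}
Suppose that:
\begin{itemize}
\item[(i)] $P$ is collectionwise normal;
\item[(ii)] $\X$ has a strong Markushevich basis;
\item[(iii)] $\Phi:P\rightrightarrows\X$ is l.s.c., with nonempty, convex, weakly compact
values.
\end{itemize}
Then $\Phi$ has a continuous selection.
\end{theorem}

\begin{proof}
Fix a basis satisfying (\ref{eq:strong}) and (\ref{eq:c0}), with $\|e^*_\gamma\|=1$. Fix also
a sequence $(\delta_n)_{n\ge1}$ which runs through the numbers $1/k$, $k\ge1$, taking each of
them infinitely often.

\medskip\noindent{\sc step 1:} {\it a tree of closed covers.}
One constructs a rooted tree with levels $0,1,2,\dots$. Each node $\sigma$ carries a closed
set $A_\sigma\subseteq P$, an open convex set $G_\sigma\subseteq\X$ with
$A_\sigma\subseteq\Phi^{-1}(G_\sigma)$, a finite set $\Gamma_\sigma\subseteq\Gamma$, and a
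finite subset $N_\sigma$ of the unit ball of $\X^*$. Write
$X_\sigma=\spn\{e_\gamma:\gamma\in\Gamma_\sigma\}$. The root carries $P$, $\X$,
$\varnothing$ and $\{0\}$. For a node $\sigma$ of level $n-1$, its children $\tau$ will
satisfy:
\begin{itemize}
\item[(a)] the sets $A_\tau$ form a locally finite family with union $A_\sigma$, and
$G_\tau\subseteq G_\sigma$, $N_\tau\supseteq N_\sigma$;
\item[(b)] either $\Gamma_\tau=\Gamma_\sigma$, and $|e^*_\gamma|<3\delta_n$ on $G_\tau$ for
all $\gamma\notin\Gamma_\sigma$; or $\Gamma_\tau=\Gamma_\sigma\cup\{\gamma\}$ for some
$\gamma\notin\Gamma_\sigma$ such that $|e^*_\gamma|>\delta_n$ on $G_\tau$;
\item[(c)] $\max_{\phi\in N_\tau}|\phi(x)|\ge(1-1/n)\|x\|$ for all $x\in X_\tau$;
\item[(d)] every $\phi\in N_\tau$ has oscillation at most $1/n$ on $G_\tau$.
\end{itemize}

To obtain the children, apply Lemma \ref{lem:split} on the space $A_\sigma$ to the mapping
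$\Phi(\cdot)\cap G_\sigma$, with $\delta=\delta_n$ and
$\Lambda=\{\pm e^*_\gamma:\gamma\notin\Gamma_\sigma\}$. By $(\mathfrak P_2)$, this gives a
locally finite closed cover of $A_\sigma$. Each member $A'$ of it comes with an open convex
set $G'\subseteq G_\sigma$ such that $A'\subseteq\Phi^{-1}(G')$, and with a finite set
$\Gamma'$, for which (b) holds. The span of $\{e_\gamma:\gamma\in\Gamma'\}$ is
finite-dimensional, so some finite $N'\supseteq N_\sigma$ satisfies (c) for it.

Next, cover $\X$ by the open convex sets
$$
  Q_m=\Big\{x:\ \Big|\phi(x)-\frac{m_\phi}{2n}\Big|<\frac1{2n},\ \forall\phi\in N'\Big\},
  \qquad m\in\mathbb Z^{N'}.
$$
Every bounded set is covered by finitely many of them. The closed sets
$\{p\in A':\Phi(p)\subseteq\ball{0}{k}\}$, $k\ge1$, cover $A'$, and each is covered by
finitely many of the sets $\Phi^{-1}(G'\cap Q_m)$. By Lemma \ref{lem:crit} and
$(\mathfrak P_2)$, the set $A'$ has a locally finite closed cover by sets
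$A'_m\subseteq A'\cap\Phi^{-1}(G'\cap Q_m)$. The children of $\sigma$ carry the data
$(A'_m,G'\cap Q_m,\Gamma',N')$.

By induction, the sets $A_\sigma$ of any fixed level form a locally finite closed cover
of $P$.

\medskip\noindent{\sc step 2:} {\it branches.}
A {\it branch of $p$} is an infinite path $b=(\sigma_n)_{n\ge0}$, starting at the root, such
that $p\in A_{\sigma_n}$ for all $n$. By (a), every $p$ has a branch. The sets
$\cl(\Phi(p)\cap G_{\sigma_n})$ are nonempty, decreasing and weakly compact. So there is a
point
\begin{equation}\label{eq:point}
  x\in\Phi(p)\cap\bigcap_n\cl G_{\sigma_n}.
\end{equation}
Any such point belongs to $X_b=\cl\bigcup_nX_{\sigma_n}$.

To see this, fix $k$. Each $n$ with $\delta_n=1/k$ at which the second alternative of (b)
occurs produces a new index $\gamma$ with $|e^*_\gamma(x)|\ge1/k$. By (\ref{eq:c0}) there are
only finitely many such $n$. So the first alternative occurs for some $n$ with
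$\delta_n=1/k$, and $|e^*_\gamma(x)|\le3/k$ for every
$\gamma\notin\bigcup_n\Gamma_{\sigma_n}$. As $k$ is arbitrary, these coordinates vanish, and
(\ref{eq:strong}) gives $x\in X_b$.

\medskip\noindent{\sc step 3:} {\it a closed refinement.}
Fix $\epsilon>0$, and consider the open cover of $P$ by the sets
$$
  U_y=\{p:\ \dist{y}{\Phi(p)}<\epsilon\},\qquad y\in\X.
$$
Call a node $\tau$ {\it $y$-close} if some $z\in G_\tau$ satisfies $|\phi(z-y)|<\epsilon/2$
for all $\phi\in N_\tau$. For each node $\sigma$ fix a dense sequence $(y_{\sigma,k})_k$ in
$X_\sigma$. Let $B_{\sigma,k}\subseteq A_\sigma$ be the set of points having a branch which
passes through $\sigma$ and all of whose nodes are $y_{\sigma,k}$-close.

{\it The set $B_{\sigma,k}$ is closed.} Each point lies in finitely many sets $A_\tau$ of
each level. By K\"onig's lemma, $B_{\sigma,k}$ is therefore the intersection, over all levels
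$j$ beyond that of $\sigma$, of the sets
$$
  \bigcup\{A_\tau:\ \tau\hbox{ has level }j,\hbox{ descends from }\sigma,
  \hbox{ and is }y_{\sigma,k}\hbox{-close, as are its ancestors}\}.
$$
These are locally finite unions of closed sets.

{\it The sets $B_{\sigma,k}$ cover $P$.} Given $p$, take a branch $b$ of $p$ and a point $x$
as in (\ref{eq:point}). Since $x\in X_b$, there are a node $\sigma$ of $b$ and an index $k$
with $\|x-y_{\sigma,k}\|<\epsilon/2$. Every node $\tau$ of $b$ is $y_{\sigma,k}$-close,
because $x\in\cl G_\tau$.

{\it One has $B_{\sigma,k}\subseteq U_y$, where $y=y_{\sigma,k}$.} Let $p\in B_{\sigma,k}$,
with corresponding branch $b=(\sigma_n)$, and take $x$ as in (\ref{eq:point}). Let
$\phi\in N_{\sigma_j}$. By (d), $|\phi(x-y)|\le\epsilon/2+1/n$ for every $n>j$, so
$|\phi(x-y)|\le\epsilon/2$. By (c), the functionals in $\bigcup_jN_{\sigma_j}$ norm the space
$X_b$, which contains $x-y$. Hence $\|x-y\|\le\epsilon/2$ and $p\in U_y$.

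For fixed $n$ and $k$, the family of the $B_{\sigma,k}$ with $\sigma$ of level $n$ is locally
finite. By Lemma \ref{lem:crit}, the cover $(U_y)$ is normal. If $(\varphi_y)$ is a partition
of unity as in $(\mathfrak P_2)$, then $p\mapsto\sum_y\varphi_y(p)y$ is an
$\epsilon$-selection of $\Phi$. Remark \ref{rem:iter} completes the proof.
\end{proof}

\begin{corollary}\label{cor:wcg}
Let $P$ be collectionwise normal and countably paracompact, and let $\X$ be WCG. Then every
l.s.c. $\Phi:P\rightrightarrows\X$ with nonempty closed convex values has a continuous
selection.
\end{corollary}

\begin{proof}
By Krein's theorem, there is a convex weakly compact set $W$ such that $\bigcup_nnW$ is dense
in $\X$. Given $\epsilon>0$, put
$$
  \Psi_n(p)=\{x\in nW:\ \dist{x}{\Phi(p)}<\epsilon/2\}.
$$
The sets $\{p:x\in\Psi_n(p)\}$ are open. So $\Psi_n$ is l.s.c., and the sets
$\{p:\Psi_n(p)\ne\varnothing\}$ form a countable open cover of $P$. Take a partition of unity
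$(\varphi_n)$ for this cover as in $(\mathfrak P_2)$. By Theorem \ref{thm:sel}, $\cl\Psi_n$
has a continuous selection $g_n$ on $\operatorname{supp}\varphi_n$. Then
$\sum_n\varphi_ng_n$ is an $\epsilon$-selection of $\Phi$, and Remark \ref{rem:iter} applies.
\end{proof}

\subsection{Global implicit functions}

\begin{theorem}[{\bf Global implicit function}]\label{thm:ift}
Let $(\SVI_p)$ be a regular family, and suppose that:
\begin{itemize}
\item[(i)] $P$ is collectionwise normal;
\item[(ii)] $\X$ has a strong Markushevich basis;
\item[(iii)] $\Smap(p)$ is weakly compact for every $p\in P$.
\end{itemize}
Then $(\SVI_p)$ has a global implicit function. Moreover, every continuous selection of
$\Smap$ on a closed subset of $P$ extends to one. Hypothesis {\rm(iii)} can be omitted if
$\X$ is WCG and $P$ is also countably paracompact.
\end{theorem}

\begin{proof}
Let $s_0$ be a continuous selection of $\Smap$ on a closed, possibly empty, set $A$. Put
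$\Phi(p)=\{s_0(p)\}$ on $A$ and $\Phi(p)=\Smap(p)$ elsewhere. By Proposition \ref{pro:dict},
$\Phi$ is l.s.c. with nonempty closed convex values. Apply Theorem \ref{thm:sel} or
Corollary \ref{cor:wcg}.
\end{proof}

Hypothesis (iii) holds if each $\Rmap(p)$ is weakly compact. It also holds if $\X$ is
reflexive and each $\Smap(p)$ is bounded. No uniformity in $p$ is required. The next
proposition, proved by standard arguments, shows that neither (i) nor (iii) can be relaxed.

\begin{proposition}\label{pro:nec}
{\rm(i)} If $P$ is not collectionwise normal, then some regular family over $P$, with
solution sets in the unit ball of a Hilbert space, has no global implicit function.

{\rm(ii)} Let $W$ be a closed convex subset of $\X$ which is not weakly compact. If $P$ is
not countably paracompact, then some regular family over $P$, with solution sets in $W$, has
no global implicit function.
\end{proposition}

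\begin{proof}
By Proposition \ref{pro:dict}, it suffices to exhibit suitable l.s.c. mappings.

(i) Let $(H_i)_{i\in I}$ be a discrete family of closed sets which has no disjoint open
neighbourhoods. Let $\Phi(p)=\{e_i\}\subset\ell_2(I)$ for $p\in H_i$, and let $\Phi(p)$ be the
closed unit ball elsewhere. This mapping is l.s.c. A continuous selection $s$ would give the
disjoint open neighbourhoods $\{p:\|s(p)-e_i\|<1/2\}$.

(ii) By \v{S}mulian's theorem \cite[V.6.2]{DunSch58}, $W$ contains a decreasing sequence of
nonempty closed convex sets $K_n$ with empty intersection. Let $(O_n)$ be an increasing open
cover of $P$ which is not normal. Put $\Phi(p)=K_{n(p)}$, where $n(p)=\min\{n:p\in O_n\}$.
Then $\Phi$ is l.s.c. For a continuous selection $s$ one would have
$s^{-1}(\X\setminus K_n)\subseteq O_n$. The cover $(\X\setminus K_n)$ of $\X$ is normal, so
$(O_n)$ would be normal too.
\end{proof}

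Rudin's space \cite{Rudi71} is collectionwise normal and not countably paracompact.
Consequently, in a space with a strong Markushevich basis, the weakly compact convex sets form
the largest class of closed convex values which is stable under passing to closed convex
subsets and yields selections over all collectionwise normal domains.

\section{Counterexamples over countably paracompact parameter spaces}\label{Sect:4}

It remains to decide whether the assumptions on $\X$ in Theorem \ref{thm:sel} and in
Corollary \ref{cor:wcg} only reflect the method of proof. This section shows that the first
cannot be dropped and that the second cannot be weakened to weak Lindel\"of determinacy.
Standard facts on stationary sets and elementary submodels can be found in \cite{Jech03}.

\subsection{The parameter spaces}

Fix a stationary set $\Omega\subset\omega_1$ with stationary complement. As in \cite{Todo81},
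let $T$ consist of the nonempty compact subsets of $\omega_1$ contained in $\Omega$, ordered
by
$$
  u\le v\quad\Longleftrightarrow\quad u=v\cap[0,\max u].
$$
Then $T$ is a tree with $|T|\le\cc$, and each node has infinitely many immediate successors.
It has no uncountable chain, since the union of such a chain would be a closed unbounded
subset of $\omega_1$ contained in $\Omega$. A set $D\subseteq T$ is {\it dense} if every node
lies below a member of $D$.

Let $\theta$ be a sufficiently large regular cardinal. A {\it model} will mean a countable
elementary submodel $M$ of $H(\theta)$ with $T\in M$. Recall that a countable set belonging
to $M$ is contained in $M$. A node $t$ is {\it $M$-generic} if $\max t=M\cap\omega_1$ and
every dense set $D\in M$ contains a node $u\in M$ with $u\le t$.

\begin{remark}\label{rem:gen}
For $v\in T$ and $w\in H(\theta)$, there are a model $M$ containing $v$ and $w$, and an
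$M$-generic node $t\ge v$. Indeed, by stationarity one can choose $M$ so that
$\delta=M\cap\omega_1\in\Omega$. Take nodes $v\le v_0\le v_1\le\cdots$ in $M$ which meet all
the dense sets belonging to $M$. Among these sets are $\{u:\max u>\beta\}$, for
$\beta<\delta$. So $\max v_n\to\delta$, and $t=\bigcup_nv_n\cup\{\delta\}$ is as required.
\end{remark}

Two cases will be handled together. In both, a {\it shape} is a countable set $Z\subseteq T$
with a least element $\min Z$, subject to one further requirement.
\begin{itemize}
\item In the {\it chain case}, $Z$ is a chain.
\item In the {\it bush case}, the set $\{u\in Z:u\ge v\}$ is finite for every immediate
successor $v$ of $\min Z$.
\end{itemize}

\begin{theorem}[{\bf The parameter spaces}]\label{thm:space}
In each of the two cases there are a countably paracompact, collectionwise normal Hausdorff
space $P$ and shapes $Z(p)$, $p\in P$, such that:
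\begin{itemize}
\item[(i)] the set $\{p:u\in Z(p)\}$ is open for every $u\in T$;
\item[(ii)] for every continuous function $g$ from $P$ into a Banach space there are
$p,q\in P$ such that $\|g(p)-g(q)\|<1$ and no $u\in Z(q)$ satisfies $u\ge\min Z(p)$.
\end{itemize}
\end{theorem}

The topology is obtained by refining open covers one at a time. The recursion of length
$2^{\cc}$, the use of countable traces to control it, and the notion of a complete
neighbourhood come from Balogh's technique \cite{Balo96,Balo01}. Here the covers to be refined
are chosen by a notion of largeness along $T$. This allows all countable covers to be refined
while (ii) is preserved.

\begin{proof}
{\sc step 1:} {\it the construction.}
Let $P$ be the set of triples $p=(Z(p),A(p),d_p)$, where $Z(p)$ is a shape, $A(p)$ is a
countable subset of $\cc$, and $d_p$ is a function from a countable family of subsets of
$A(p)$ into $\cc$. Then $|P|=\cc$. Put $\lambda=2^{\cc}$, and recall that the cofinality of
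$\lambda$ exceeds $\cc$. Fix pairwise distinct sets $z_\xi\subseteq\cc$, $\xi<\lambda$. List
all $\cc$-indexed families of subsets of $P$ as $(O^\xi_i)_{i<\cc}$, $\xi<\lambda$, in such a
way that each family appears cofinally often.

By recursion, some stages $\xi<\lambda$ will be declared {\it active}. An active stage
produces:
\begin{itemize}
\item a function $c_\xi:P\to\cc$ such that $p\in O^\xi_{c_\xi(p)}$ for all $p$;
\item a dense, upward closed set $D_\xi\subseteq T$;
\item a function $k_\xi:D_\xi\to\cc$ taking equal values at comparable nodes.
\end{itemize}
For $\xi\le\lambda$, let $\tau_\xi$ be the topology on $P$ generated by the cofinite sets, the
sets $\{p:u\in Z(p)\}$, and the fibres of the functions $c_\eta$ with $\eta<\xi$ active.

A {\it condition} is a quadruple $a=(F,E,h,\ell)$. Here $F$ is a finite subset of $T$,
required to be a chain in the chain case; $E$ is a finite subset of $P$; $h$ is a function
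from a finite set of active stages into $\cc$; and $\ell<\cc$ is called the {\it label}. Put
$$
  [a]=\{p\in P\setminus E:\ F\subseteq Z(p),\ c_\eta(p)=h(\eta)\ \ \forall\eta\in\dom h\}.
$$
This set does not depend on the label. Let $a|\eta$ be the condition obtained by restricting
$h$ to the stages below $\eta$. Call $a$ {\it complete} if
$[a|\eta]\subseteq O^\eta_{h(\eta)}$ for every $\eta\in\dom h$.

A set $\K$ of complete conditions is {\it large at $u\in T$} if there is a finite set $r$ of
active stages, called a {\it root}, with $u\in D_\eta$ for all $\eta\in r$, such that for
every $v\ge u$ and every countable $J\subseteq\lambda$ some $(F,E,h,\ell)\in\K$ satisfies
\begin{equation}\label{eq:large}
\begin{gathered}
  w\ge v\ \ \forall w\in F,\qquad r\subseteq\dom h,\qquad
  h(\eta)=k_\eta(v)\ \ \forall\eta\in r,\\
  (\dom h\setminus r)\cap J=\varnothing,\qquad\ell\notin J.
\end{gathered}
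\end{equation}
A set which is large at $u$ is large at every node above $u$.

At stage $\xi$, let $\K^\xi_i$ be the set of complete conditions $a$ with
$\dom h\subseteq\xi$ and $[a]\subseteq O^\xi_i$. Let $D_\xi$ be the set of nodes at which
$\K^\xi_i$ is large for some $i$. These definitions involve only earlier stages. Declare
$\xi$ active if $(O^\xi_i)_{i<\cc}$ is a $\tau_\xi$-open cover of $P$ and $D_\xi$ is dense.

Let $\xi$ be active. For each minimal node $u$ of $D_\xi$ choose an $i$ such that $\K^\xi_i$
is large at $u$, and put $k_\xi(v)=i$ for all $v\ge u$. Define $c_\xi(p)$ by the first of the
following rules that applies:
\begin{itemize}
\item[(R1)] if $i=d_p(z_\xi\cap A(p))$ is defined and $p\in O^\xi_i$, then $c_\xi(p)=i$;
\item[(R2)] if $i=k_\xi(\min Z(p))$ is defined and $p\in O^\xi_i$, then $c_\xi(p)=i$;
\item[(R3)] $c_\xi(p)$ is the least $i$ with $p\in O^\xi_i$.
\end{itemize}
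This ends the recursion. Give $P$ the topology $\tau_\lambda$. It is a $T_1$ topology, and
(i) holds. From now on, all models are assumed to contain the whole construction as an
element.

\medskip\noindent{\sc step 2:} {\it if $O$ is $\tau_\xi$-open and $p\in O$, then
$p\in[a]\subseteq O$ for some complete condition $a$ with $\dom h\subseteq\xi$, whose label
may be chosen freely.}

Argue by induction on $\xi\le\lambda$. Finitely many complete conditions satisfied by $p$ can
be merged, by taking the unions of their components $F$, $E$ and $h$, and the result is
complete. So it is enough to treat subbasic sets. The only case needing an argument is
$O=c_\eta^{-1}(i)$, with $\eta<\xi$ active. Then $p$ lies in the $\tau_\eta$-open set
$O^\eta_i$. By induction, $p\in[a]\subseteq O^\eta_i$ for some complete $a$ with
$\dom h\subseteq\eta$. Extend $h$ by setting $h(\eta)=i$.

\medskip\noindent{\sc step 3:} {\it for every model $M$ and every $M$-generic node $t$ there
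is $p\in P$, with $\min Z(p)=t$, such that:
\begin{itemize}
\item[(G1)] $c_\xi(p)=k_\xi(t)$ for every active $\xi\in M$;
\item[(G2)] if $\K\in M$ is large at some $u\in M$ with $u\le t$, then the conditions
$a\in\K$ with $p\in[a]$ have infinitely many different labels.
\end{itemize}}
Such a point will be called {\it $M$-generic}.

Consider the triples $(\K,u,r)\in M$ such that $u\le t$ and $\K$ is large at $u$ with root
$r$. There are such triples, as one sees by taking for $\K$ the set of all conditions
$(\varnothing,\varnothing,\varnothing,\ell)$. By elementarity, every $\K$ as in (G2) occurs in
one of them. Enumerate them as $(\K_j,u_j,r_j)$, $j<\omega$, repeating each infinitely often.
Note that $r_j\subseteq M$.

Choose recursively $a_j=(F_j,E_j,h_j,\ell_j)\in\K_j$ satisfying (\ref{eq:large}) with
$r=r_j$,
$$
  J=(M\cap\lambda)\cup\bigcup_{m<j}(\dom h_m\cup\{\ell_m\}),
$$
and $v=v_j$. In the chain case, $v_j$ is the greatest element of
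$\{t\}\cup\bigcup_{m<j}F_m$. In the bush case, $v_0,v_1,\dots$ are distinct immediate
successors of $t$. In either case $Z=\{t\}\cup\bigcup_jF_j$ is a shape with least element
$t$. The labels $\ell_j$ are distinct. The sets $\dom h_j\setminus r_j$ are pairwise disjoint
and disjoint from $M$.

The set $L=(M\cap\lambda)\cup\bigcup_j\dom h_j$ is countable. Choose a countable
$A\subseteq\cc$ such that the traces $z_\xi\cap A$, $\xi\in L$, are pairwise distinct. By
adding one ordinal, arrange also that $A\ne A(q)$ for all $q\in\bigcup_jE_j$. Define
$$
  d(z_\xi\cap A)=h_j(\xi)\qquad\hbox{for }\ \xi\in\dom h_j\setminus r_j,\ j<\omega,
$$
and leave $d$ undefined elsewhere. Let $p=(Z,A,d)$. Then $F_j\subseteq Z(p)$ and
$p\notin E_j$ for all $j$.

One now proves, by induction on the active stages $\xi\in L$, that $c_\xi(p)=k_\xi(t)$ if
$\xi\in M$, and that $c_\xi(p)=h_j(\xi)$ if $\xi\in\dom h_j$. The inductive hypothesis gives
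$p\in[a_j|\xi]$ for every $j$.

Suppose that $\xi\notin M$. Then $\xi\in\dom h_j\setminus r_j$ for exactly one $j$.
Completeness of $a_j$ gives $p\in O^\xi_{h_j(\xi)}$, so (R1) yields $c_\xi(p)=h_j(\xi)$.

Suppose that $\xi\in M$. By genericity there is $u\in D_\xi\cap M$ with $u\le t$. The index
$i=k_\xi(u)=k_\xi(t)$ lies in $M$, and $\K^\xi_i\in M$ is large at $u$. So $\K^\xi_i=\K_j$ for
some $j$. For this $j$ one has $a_j=a_j|\xi$, whence $p\in[a_j]\subseteq O^\xi_i$. Since
$d(z_\xi\cap A)$ is undefined, (R2) yields $c_\xi(p)=k_\xi(t)$. Finally, if $\xi\in\dom h_m$
for some $m$, then $\xi\in r_m$, and $h_m(\xi)=k_\xi(v_m)=k_\xi(t)$.

This proves (G1). It also shows that $p\in[a_j]$ for all $j$, which gives (G2).

\medskip\noindent{\sc step 4:} {\it let $p$ be $M$-generic and $t=\min Z(p)$. Suppose that a
set $\K\in M$ of complete conditions has a member $a=(F,E,h,\ell)$ with $p\in[a]$ and
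$\ell\notin M$. Then $\K$ is large at some $u\in M$ with $u\le t$.}

The finite set $r=\dom h\cap M$ belongs to $M$. By genericity there is $u_0\in M$, with
$u_0\le t$, which lies in $D_\eta$ for all $\eta\in r$. By (G1), $h(\eta)=k_\eta(u_0)$ for
$\eta\in r$. Call a node $v\ge u_0$ {\it bad} if, for some countable $J\subseteq\lambda$, no
member of $\K$ satisfies (\ref{eq:large}) with this $r$. The set of bad nodes belongs to $M$.

No node $v\in M$ with $u_0\le v\le t$ is bad. Otherwise, a witness $J$ could be found in $M$,
so that $J\subseteq M$. But then $a$ itself would satisfy (\ref{eq:large}), because all the
nodes of $F\subseteq Z(p)$ lie above $t$.

Let $D$ consist of the nodes incomparable with $u_0$, the bad nodes, and the nodes $u\ge u_0$
such that no $v\ge u$ is bad. This set is dense and belongs to $M$. So it contains some
$u\in M$ with $u\le t$. This node is comparable with $u_0$ and is not bad. It is therefore of
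the third kind, which means that $\K$ is large at $u$.

\medskip\noindent{\sc step 5:} {\it let $p$ be $M$-generic, and let $(O_i)_{i<\cc}\in M$ be a
family of open sets. If $p\in O_i$ for only finitely many $i$, then all these $i$ belong
to $M$.}

Let $\K\in M$ be the set of complete conditions $a=(F,E,h,\ell)$ with
$[a]\subseteq O_\ell$. Suppose that $p\in O_i$ for some $i\notin M$. By Step 2, $\K$ has a
member with label $i$ which is satisfied by $p$. By Step 4 and (G2), $p$ then belongs to
$O_\ell$ for infinitely many $\ell$.

\medskip\noindent{\sc step 6:} {\it covering and separation properties.}
Let $(O_i)_{i<\cc}$ be an open cover of one of the following two kinds:
\begin{itemize}
\item[(a)] $O_i=\varnothing$ for all $i\ge\omega$;
\item[(b)] $O_i=P\setminus\bigcup_{j\ne i}H_j$, where $(H_i)_{i<\cc}$ is a discrete family of
closed, possibly empty, sets.
\end{itemize}
The openness of all the $O_i$ is witnessed by at most $\cc$ basic open sets, and the
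cofinality of $\lambda$ exceeds $\cc$. So there is $\xi<\lambda$ such that $O_i=O^\xi_i$ is
$\tau_\xi$-open for every $i$.

This stage is active. To see this, let $v\in T$. By Remark \ref{rem:gen} and Step 3, there are
a model $M$ containing $\xi$ and an $M$-generic point $p$ with $t=\min Z(p)\ge v$. Then
$p\in O_i$ for some $i\in M$. In case (a) this is clear. In case (b), either $p$ lies in all
the $O_i$, or it lies in exactly one and Step 5 applies. By Step 2, the set $\K^\xi_i\in M$
has a member satisfied by $p$ whose label is outside $M$. By Step 4, it is large at $t$. Thus
$t\in D_\xi$, and $D_\xi$ is dense.

Consequently the sets $c_\xi^{-1}(i)\subseteq O_i$ form a partition of $P$ into open sets.
Case (a) shows that $P$ is countably paracompact. In case (b), one has
$H_i\subseteq c_\xi^{-1}(i)$. Since $|P|=\cc$, this covers every discrete family of closed
sets. So the $T_1$ space $P$ is collectionwise normal, and in particular Hausdorff.

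\medskip\noindent{\sc step 7:} {\it proof of} (ii).
Take a locally finite open cover of the target space of $g$ by sets of diameter less than $1$.
Their preimages form a point-finite cover of $P$, with at most $\cc$ nonempty members. List
these without repetition as $(O_i)_{i<\cc}$, adding empty sets if necessary. Take a model $M$
containing this list, and an $M$-generic point $p$. By Step 5, $p\in O_i$ for some $i\in M$.
By elementarity there is $q\in O_i\cap M$. Then $\|g(p)-g(q)\|<1$. Moreover
$Z(q)\subseteq M$, so every $u\in Z(q)$ satisfies
$\max u<M\cap\omega_1=\max(\min Z(p))$. Hence $u\not\ge\min Z(p)$.
\end{proof}

\subsection{The two problems}

Banach spaces built on trees, like the two below, are standard in nonseparable theory (see
\cite{Hayd99} and \cite{ArgMer93}, respectively).

\begin{theorem}[{\bf Weak compactness alone is not enough}]\label{thm:ce1}
There are a countably paracompact, collectionwise normal space $P$ and an l.s.c. mapping
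$\Phi:P\rightrightarrows\ell_\infty(\cc)$, with nonempty, convex, weakly compact values, which
has no continuous selection. Consequently, some regular family $(\SVI_p)$ over $P$, with
$\Rmap\equiv\X=\ell_\infty(\cc)$ and weakly compact solution sets, has no global implicit
function.
\end{theorem}

\begin{proof}
Take $P$ from the bush case of Theorem \ref{thm:space}. Since $|T|\le\cc$, one may work in
$\ell_\infty(T)$. Let $x_u$ be the indicator function of $\{v\in T:v\le u\}$, and put
$$
  \Phi(p)=\cl\conv\{x_u:\ u\in Z(p)\}.
$$
By Theorem \ref{thm:space}(i) and $(\mathfrak P_3)$, $\Phi$ is l.s.c.

Let $t=\min Z(p)$. Every sequence of distinct elements of $Z(p)$ has a subsequence $(u_n)$
whose terms lie above distinct immediate successors of $t$. The functions $x_{u_n}-x_t$ have
norm one and disjoint supports. They are thus equivalent to the unit vector basis of $c_0$,
and converge weakly to $0$. By the Eberlein--\v{S}mulian and Krein theorems, $\Phi(p)$ is
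weakly compact.

Suppose that $g$ is a continuous selection of $\Phi$. Take $p,q$ as in
Theorem \ref{thm:space}(ii), and let $t=\min Z(p)$. Every element of $\Phi(p)$ takes the value
$1$ at $t$, and every element of $\Phi(q)$ takes the value $0$ there. This contradicts
$\|g(p)-g(q)\|<1$. The last assertion follows from Proposition \ref{pro:dict}.
\end{proof}

A Banach space is {\it weakly Lindel\"of determined} (WLD) if it has a linearly dense subset
on which every continuous linear functional has countable support. Every WCG space is WLD,
and every WLD space is Lindel\"of in its weak topology (see \cite{ArgMer93,HMVZ08}).

\begin{theorem}[{\bf Failure in a WLD space}]\label{thm:ce2}
There are a countably paracompact, collectionwise normal space $P$, a WLD space $\X$ with an
unconditional basis, and an l.s.c. mapping $\Phi:P\rightrightarrows\X$, with nonempty, bounded,
separable, closed convex values, which has no continuous selection. Consequently, some regular
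family $(\SVI_p)$ over $P$, with $\Rmap\equiv\X$ and bounded solution sets, has no global
implicit function.
\end{theorem}

\begin{proof}
Let $\X$ be the completion of the finitely supported functions on $T$ under the norm
$$
  \|x\|=\sup\Big\{\sum_{u\in L}|x(u)|:\ L\subseteq T\hbox{ is a chain}\Big\}.
$$
The unit vectors $e_u$ form an unconditional basis of $\X$. Suppose that some
$\phi\in\X^*$ has uncountable support on them. Then $\{u:|\phi(e_u)|\ge\epsilon\}$ is
uncountable for some $\epsilon>0$. As $T$ has no uncountable chain, the Dushnik--Miller
relation $\omega_1\to(\omega_1,\omega)^2$ provides pairwise incomparable nodes
$u_1,u_2,\dots$ in this set. Every sum $\sum_{j\le n}\pm e_{u_j}$ has norm one, so
$n\epsilon\le\|\phi\|$ for all $n$. This is impossible, and hence $\X$ is WLD.

Take $P$ from the chain case of Theorem \ref{thm:space}, and put
$\Phi(p)=\cl\conv\{e_u:u\in Z(p)\}$. As before, $\Phi$ is l.s.c. Suppose that $g$ is a
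continuous selection, and take $p,q$ as in Theorem \ref{thm:space}(ii). Then
$Z(p)\cap Z(q)=\varnothing$. Since $Z(p)$ is a chain, the functional
$x\mapsto\sum_{u\in Z(p)}x(u)$ has norm one. It equals $1$ on $\Phi(p)$ and $0$ on $\Phi(q)$,
which contradicts $\|g(p)-g(q)\|<1$. Proposition \ref{pro:dict} gives the last assertion.
\end{proof}

An unconditional basis is a strong Markushevich basis. So, for the very spaces $P$ and $\X$ of
Theorem \ref{thm:ce2}, every regular family with weakly compact solution sets does have a
global implicit function.

\section{An application to ideal efficiency in parametric vector optimization}\label{Sect:5}

Given $f:P\times\X\to\Y$, consider the problems
$$
  C\hbox{-}\min f(p,x)\quad\hbox{subject to}\quad x\in\Rmap(p), \leqno(\VOP_p)
$$
where the cone $C$ is now assumed to be pointed. The set of ideal efficient solutions is
$$
  \IE(p)=\{x\in\Rmap(p):\ f(p,\Rmap(p))-f(p,x)\subseteq C\}.
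$$
Since $C$ is pointed, $f(p,\cdot)$ is constant on $\IE(p)$, and its value there is called the
{\it ideal value}. The function $f(p,\cdot)$ is {\it $C$-convex} if $x\mapsto\{-f(p,x)\}$ is
$C$-concave.

Continuous ideal solutions were obtained in \cite[Theorem 4.4]{Uder24} for paracompact $P$ and
finite-dimensional $\X$ and $\Y$. The next theorem assumes neither. It requires instead weakly
compact feasible sets, and a decrease of $f$ along feasible directions.

\begin{theorem}[{\bf Continuous ideal solutions}]\label{thm:vop}
For a family $(\VOP_p)$, suppose that:
\begin{itemize}
\item[(i)] $P$ is collectionwise normal and $\X$ has a strong Markushevich basis;
\item[(ii)] $\Rmap$ is l.s.c. and has weakly compact values;
\item[(iii)] $f$ is continuous, and $f(p,\cdot)$ is $C$-convex for every $p$;
\item[(iv)] the mapping $p\mapsto f(p,\Rmap(p))$ is Hausdorff $C$-u.s.c., and
$\exc{f(p,\Rmap(p))}{C}<+\infty$ for every $p$;
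\item[(v)] there is $\alpha>1$ such that, whenever $x\in\Rmap(p)\setminus\IE(p)$, for all
sufficiently small $r>0$ some $u\in\Rmap(p)\cap\ball{x}{r}$ satisfies
$\ball{f(p,u)}{\alpha r}\subseteq\ball{f(p,x)-C}{r}$.
\end{itemize}
Then there is a continuous $s:P\to\X$ with $s(p)\in\IE(p)$ for all $p\in P$, and the ideal
value is continuous on $P$.
\end{theorem}

\begin{proof}
Put $Q(p)=\cl f(p,\Rmap(p))$ and $\Fmap(p,x)=Q(p)-f(p,x)$. As $C$ is closed, $\Smap=\IE$.
Since $Q(p)\subseteq tQ(p)+(1-t)Q(p)$ for $t\in[0,1]$, hypothesis (iii) makes
$\Fmap(p,\cdot)$ $C$-concave and l.s.c. By (iii) and (iv), $\Fmap$ has finite excess over $C$
and is Hausdorff $C$-u.s.c. on $P\times\X$.

It remains to check Definition \ref{def:reg}(ii). Take $x$, $r$ and $u$ as in (v), and let
$y\in\ball{\Fmap(p,u)}{\alpha r}$ and $\epsilon>0$. For some $q\in Q(p)$, the point $q-y$ is
within $\epsilon$ of $\ball{f(p,u)}{\alpha r}$. By (v), it is within $r+\epsilon$ of
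$f(p,x)-C$. Thus $\dist{y}{\Fmap(p,x)+C}\le r+\epsilon$. Letting $\epsilon\to0$ shows that the
family is regular.

Its solution sets are closed convex subsets of the sets $\Rmap(p)$, so they are weakly
compact. Theorem \ref{thm:ift} provides $s$, and the ideal value is $f(p,s(p))$.
\end{proof}

\begin{remark}
Theorem \ref{thm:vop} allows the unknown to be a measure on $[0,1]$, with continuity meant in
total variation, although this space of measures is not WCG. Neither half of hypothesis (i)
can be removed. Indeed, for $f\equiv0$ one has $\IE=\Rmap$, and (iii)--(v) hold trivially. One
may then take for $\Rmap$ the mapping of Proposition \ref{pro:nec}(i) or that of
Theorem \ref{thm:ce1}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ArgMer93} Argyros S., Mercourakis S.:
On weakly Lindel\"of Banach spaces.
Rocky Mountain J. Math. 1993; \textbf{23}:395--446.

\bibitem{ArZhMo23} Arutyunov A.V., Zhukovskiy S.E., Mordukhovich B.Sh.:
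Implicit function theorems for continuous mappings and their applications.
Math. Notes 2023; \textbf{113}:749--759.

\bibitem{Balo96} Balogh Z.:
A small Dowker space in ZFC.
Proc. Amer. Math. Soc. 1996; \textbf{124}:2555--2560.

\bibitem{Balo01} Balogh Z.:
Dowker spaces and paracompactness questions.
Topology Appl. 2001; \textbf{114}:49--60.

\bibitem{ChoNed97} Choban M., Nedev S.:
Continuous selections for mappings with generalized ordered domain.
Math. Balkanica (N.S.) 1997; \textbf{11}:87--95.

\bibitem{Dowk52} Dowker C.H.:
On a theorem of Hanner.
Ark. Mat. 1952; \textbf{2}:307--313.

\bibitem{DunSch58} Dunford N., Schwartz J.T.:
Linear Operators, Part I. New York: Interscience; 1958.

\bibitem{Enge89} Engelking R.:
General Topology. Berlin: Heldermann; 1989.

\bibitem{Gute18} Gutev V.:
Selections and higher separation axioms. arXiv:1805.07638; 2018.

\bibitem{HMVZ08} H\'ajek P., Montesinos Santaluc\'{\i}a V., Vanderwerff J., Zizler V.:
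Biorthogonal Systems in Banach Spaces. New York: Springer; 2008.

\bibitem{Hayd99} Haydon R.:
Trees in renorming theory.
Proc. London Math. Soc. 1999; \textbf{78}:541--584.

\bibitem{Jech03} Jech T.:
Set Theory. 3rd ed. Berlin: Springer; 2003.

\bibitem{Kale20} Kalenda O.F.K.:
Projectional skeletons and Markushevich bases.
Proc. London Math. Soc. 2020; \textbf{120}:514--586.

\bibitem{Mich56} Michael E.:
Continuous selections I.
Ann. of Math. (2) 1956; \textbf{63}:361--382.

\bibitem{Nede87} Nedev S.:
A selection example.
C. R. Acad. Bulgare Sci. 1987; \textbf{40}(11):13--14.

\bibitem{RepSem14} Repov\v{s} D., Semenov P.V.:
Continuous selections of multivalued mappings.
In: Recent Progress in General Topology III. Paris: Atlantis Press; 2014. arXiv:1401.2257.

\bibitem{Rudi71} Rudin M.E.:
A normal space $X$ for which $X\times I$ is not normal.
Fund. Math. 1971; \textbf{73}:179--186.

\bibitem{Shis01} Shishkov I.:
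$\Sigma$-products and selections of set-valued mappings.
Comment. Math. Univ. Carolin. 2001; \textbf{42}:203--207.

\bibitem{Smit80} Smith J.C.:
Irreducible spaces and property $b_1$.
Topology Proc. 1980; \textbf{5}:187--200.

\bibitem{Todo81} Todor\v{c}evi\'c S.:
Stationary sets, trees and continuums.
Publ. Inst. Math. (Beograd) (N.S.) 1981; \textbf{29}(43):249--262.

\bibitem{Uder19} Uderzo A.:
On some generalized equations with metrically $C$-increasing mappings: solvability and error
bounds with applications to optimization.
Optimization 2019; \textbf{68}:227--253.

\bibitem{Uder24} Uderzo A.:
On some global implicit function theorems for set-valued inclusions with applications to
parametric vector optimization. arXiv preprint; May 2024.

\end{thebibliography}
\end{document}
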